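# The Complexity of Morality Revisited: Degree Four Is Hard, and a Dichotomy for Markov Blanket Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric family of Markov blankets is consistent with a DAG exactly when the graph it defines is moral. Deciding morality is known to be NP-complete for maximum degree 5, and it has been claimed to be polynomial for maximum degree 4. We prove that it is NP-complete already for planar graphs of maximum degree 4, and we give a 15-vertex counterexample to the proposed algorithm. We also prove that morality of gem-free graphs and of dart-free graphs can be decided in polynomial time, whatever their degrees. Together, these results settle the complexity of every class defined by forbidding induced subgraphs inside the Markov blankets. The problem is polynomial if $P_4$ or $P_3+K_1$ is excluded, and NP-complete otherwise.

## 1 Introduction

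The Markov blanket of a variable (Pearl, 1988) is a minimal set of variables that screens it off from all the others. When a Bayesian network is faithful, the blanket is formed by the variable's parents, children and spouses. Many structure learners estimate the blankets one at a time and then combine them, which raises the question of whether any directed acyclic graph (DAG) has exactly the estimated blankets. A symmetric family of blankets is the family of neighbourhoods of an undirected graph, and a suitable DAG exists if and only if this graph is *moral*.

Pearl and Wermuth (1994) gave some necessary and some sufficient conditions for morality, and Verma and Pearl (1993) showed that deciding it is NP-complete. Moral graphs have also been studied as *phylogeny graphs* (Roberts and Sheng, 1997; Eoh et al., 2019). The closest work to ours is by Li, Korb and Allison (2019). They give a polynomial algorithm for maximum degree 3 and show NP-completeness for maximum degree 5. Their Theorem 4.2 asserts that maximum degree 4 is polynomial.

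We improve both sides of this classification.

- **Hardness.** Morality is NP-complete for planar graphs of maximum degree 4. Hence the assertion above is false unless P = NP. We also identify the step at which its proof fails.
- **Tractability.** One greedy test decides morality whenever no blanket contains an induced $P_4$, and whenever no blanket contains an induced $P_3+K_1$. No degree bound is needed. This covers graphs of maximum degree 3, as well as all diamond-free, claw-free and distance-hereditary graphs.

The hard instances use no blanket shapes other than $P_4$, $P_3+K_1$ and their induced subgraphs, so the two results form a dichotomy (Theorem 4.3).

Section 2 gives the definitions. Section 3 characterizes the gem-free and dart-free moral graphs. Section 4 contains the algorithm, the counterexample, the reduction and the dichotomy.

## 2 Preliminary

Graphs are finite and simple, and may be disconnected. For $G=(V,E)$ we write $n=|V|$, $m=|E|$, and $\Delta$ for the maximum degree. The neighbourhood of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. We also use "neighbourhood" for the induced subgraph $G[N(v)]$. A vertex is *simplicial* if its neighbourhood is a clique. Distinct vertices $u,u'$ are *twins* if $N[u]=N[u']$.

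**Definition 2.1.** The **moral graph** of a DAG joins two vertices when one is a parent of the other or when they have a common child. A graph is **moral** if it is the moral graph of some DAG.

Let $P_k$ be the path on $k$ vertices, and let $P_3+K_1$ be $P_3$ together with an isolated vertex.

**Definition 2.2.** A graph is **gem-free** if no neighbourhood contains an induced $P_4$. It is **dart-free** if no neighbourhood contains an induced $P_3+K_1$. It is **claw-free** if no neighbourhood contains three pairwise non-adjacent vertices.

**Definition 2.3.** A **scheme** of $G$ is a linear ordering of $V$ together with a clique $F(v)$ for each vertex $v$, such that $v$ is the first vertex of $F(v)$. We call $F(v)$ the **family** of $v$. The vertex $v$ **covers** the edges with both ends in $F(v)$, and is **idle** if $F(v)=\{v\}$. The scheme is **complete** if every edge is covered.

A vertex that covers $uv$ lies in $N[u]\cap N[v]$ and comes no later than either end. In particular, an edge in no triangle can be covered only by its earlier end.

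**Definition 2.4.** Let $R\subseteq V$. An edge $uv$ is an **inner edge** of $R$ if $N[u]\cap N[v]\subseteq R$. A vertex $v$ is **held** by $R$ if it has distinct non-adjacent neighbours $a,b$ such that $va$ and $vb$ are inner edges of $R$. We call $a,b$ *witnesses* for $v$. A **stopping set** is a non-empty set that holds each of its vertices.

The name is borrowed from the sets that halt iterative erasure decoding (Di et al., 2002).

**Example 2.1.** If a non-empty graph has no simplicial vertex, then $V$ is a stopping set. A chordless cycle of length at least 4 with no edge in a triangle is also a stopping set. These are the two obstructions to morality due to Pearl and Wermuth (see Verma and Pearl, 1993, Section 4).

## 3 Morality, schemes and stopping sets

The first lemma is a standard reformulation of morality by clique covers (compare Roberts and Sheng, 1997). It plays the role of the perfect elimination kits of Li et al. (2019), and we use it without further mention.

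**Lemma 3.1.** *A graph is moral if and only if it has a complete scheme.*

*Proof.* Given a DAG, list children before their parents, and let $F(v)$ consist of $v$ and its parents. This is a complete scheme of the moral graph. Conversely, given a complete scheme, make $F(v)\setminus\{v\}$ the parent set of $v$. The ordering shows that the result is acyclic. Its moral graph consists of exactly the covered edges. ∎

**Lemma 3.2.** *In a complete scheme, the first vertex $v$ of a non-empty set $R$ covers every inner edge of $R$ incident with $v$. Hence $v$ is not held by $R$, and a moral graph has no stopping set.*

*Proof.* A vertex covering an inner edge $va$ lies in $R$ and comes no later than $v$, so it equals $v$. Witnesses for $v$ would therefore be non-adjacent members of the clique $F(v)$. ∎

The rest of this section proves the converse for two classes, starting with gem-free graphs.

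**Lemma 3.3.** *A gem-free graph $G$ with no stopping set is moral.*

*Proof.* We use induction on $n$, the case $n\le1$ being trivial. By Example 2.1 there is a simplicial vertex $x$. Put $K=N(x)$ and $O=V\setminus N[x]$. For $y\in O$ put $K_y=N(y)\cap K$.

Suppose that $y,z\in O$ are distinct and $u\in K_y\cap K_z$. Then the following hold.

(a) If $yz\in E$, then $K_y=K_z$. Otherwise, by symmetry, there is $w\in K_y\setminus K_z$, and $x,w,y,z$ is an induced path in $N(u)$.

(b) If $yz\notin E$, then one of $K_y,K_z$ contains the other. Otherwise there are $w\in K_y\setminus K_z$ and $w'\in K_z\setminus K_y$, and $y,w,w',z$ is an induced path in $N(u)$.

Thus the distinct inclusion-maximal non-empty sets $K_y$ are disjoint. Together with singletons for the remaining vertices, they partition $K$ into *parts*. Obtain $G'$ from $G-x$ by deleting all edges between different parts.

Every set $N_{G'}[v]$ meets at most one part, so it induces the same graph in $G'$ as in $G$. Hence $G'$ is gem-free. Moreover, $N_{G'}[y]=N_G[y]$ for $y\in O$. So an edge with an end in $O$ lies in the same triangles in both graphs.

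Suppose that $R$ is a stopping set of $G'$. Let $v\in R$ have witnesses $a,b$ in $G'$. They are non-adjacent in $G$ too. If each of $va,vb$ has an end in $O$, then $a,b$ are witnesses in $G$.

Otherwise, we may assume that $v$ and $a$ lie in one part $M$. Since $|M|\ge2$, we have $M=K_y$ for some $y\in O$. As $b$ is not adjacent to $a$, we have $b\in O$ and $K_b\ne K_y$. Since $v\in K_b\cap K_y$, (a) shows that $b$ and $y$ are distinct and non-adjacent. Again by (a), each $w\in N_G[v]\cap N_G[y]$ either lies in $M$, or lies in $O$ and has $K_w=M$. In both cases
$$w\in N_{G'}[v]\cap N_{G'}[a]\subseteq R.$$
So $y,b$ are witnesses for $v$ in $G$.

Hence $R$ is a stopping set of $G$, a contradiction. By induction, $G'$ has a complete scheme. Putting $x$ in front with $F(x)=N_G[x]$ gives a complete scheme of $G$. ∎

The dart-free case needs two preparatory lemmas. The first is a variant of the reduction of dart-free graphs to "friendly" graphs by Chvátal et al. (2002). We prove the form that we need.

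**Lemma 3.4.** *Let $G$ be a connected dart-free graph that has a simplicial vertex and no twins. Let $u\in V$.*

1. *If $G[N(u)]$ is disconnected, then its components are cliques.*
2. *If $G[N(u)]$ is connected, then it has no three pairwise non-adjacent vertices.*

*Proof.* A component that is not a clique contains an induced $P_3$. Adding a vertex of another component gives $P_3+K_1$. This proves part 1.

For part 2, suppose that $I\subseteq N(u)$ is an independent set of size 3. Let $Z$ be the set of vertices adjacent to all of $I$. For $z\in Z$ put $A(z)=N(z)\setminus Z$, so that $I\subseteq A(z)$.

Each $y\in A(z)$ has at most one neighbour in $I$. Indeed, with exactly two, $I\cup\{y\}$ would induce $P_3+K_1$ in $N(z)$. Hence two vertices of $I\setminus\{y\}$ are non-adjacent to $y$. If $z'\in Z$ is adjacent to $z$, these two vertices and $z'$ induce a $P_3$ in $N(z)$, so $y$ must be adjacent to $z'$. By symmetry, $A(z)=A(z')$.

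Let $Z_0$ be the vertex set of the component of $G[Z]$ containing $u$, and let $A=A(u)$. We have shown that
$$A\subseteq N(z)\subseteq A\cup Z_0\qquad\text{for all }z\in Z_0 .$$

*Case 1: $Z_0=\{u\}$.* Then $A=N(u)$, which is connected. Let $a,y_1,y_2$ be the first three vertices of a shortest path in $G[A]$ between two vertices of $I$. They induce a $P_3$. The only neighbour of $y_1$ in $I$ is $a$, so $y_2\notin I$. As $y_2$ has at most one neighbour in $I$, some vertex of $I\setminus\{a\}$ is adjacent to none of $a,y_1,y_2$. This contradicts dart-freeness.

*Case 2: $Z_0$ is a clique with at least two vertices.* Then its vertices are twins, a contradiction.

*Case 3: $Z_0$ is not a clique.* Then it contains an induced $P_3$. A vertex outside $A\cup Z_0$ has no neighbour in $Z_0$. It has no neighbour $y\in A$ either, since $N(y)$ would then contain an induced $P_3+K_1$. By connectivity, $V=A\cup Z_0$. Every neighbourhood now contains $I$ or $Z_0$, so no vertex is simplicial, a contradiction. ∎

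The second lemma uses the recursion on simplicial cliques of Chudnovsky and Seymour (2007).

**Lemma 3.5.** *Let $H$ be a connected claw-free graph. Let $K$ be a non-empty clique such that $N(v)\setminus K$ is a clique for each $v\in K$. Then $H$ has a scheme in which*

1. *every edge with an end outside $K$ is covered;*
2. *$F(v)=\{v\}\cup(N(v)\setminus K)$ for each $v\in K$;*
3. *every simplicial vertex outside $K$ is idle.*

*Proof.* We use induction on $|V(H)|$. List $K$ first, with the prescribed families. If $K=V(H)$, we are done.

Otherwise, for each component $H'$ of $H-K$, choose $v\in K$ with a neighbour in $H'$. The clique $K'=N_H(v)\setminus K$ lies in $H'$. For $w\in K'$, the set $N_{H'}(w)\setminus K'$ is a clique, since two non-adjacent members together with $v$ would be three pairwise non-adjacent neighbours of $w$. Append the scheme given by induction for $(H',K')$.

The edges inside $K'$ are covered by $v$, so properties 1 and 2 hold. Let $s\in V(H')$ be simplicial in $H$, and hence in $H'$. If $s\notin K'$, it is idle by induction. If $s\in K'$, all its neighbours in $H'$ are adjacent to $v$ and thus lie in $K'$. Property 2 for $(H',K')$ then shows that $s$ is idle. ∎

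**Lemma 3.6.** *A dart-free graph $G$ with no stopping set is moral.*

*Proof.* We use induction on $n+m$. Components can be treated separately, so assume that $G$ is connected and $n\ge2$.

*Case 1: $G$ has twins $u,u'$.* Suppose that $R$ is a stopping set of $G-u'$. Let $R^+=R\cup\{u'\}$ if $u\in R$, and $R^+=R$ otherwise. A set $N_G[v]\cap N_G[a]$ contains $u'$ if and only if it contains $u$. So inner edges of $R$ in $G-u'$ are inner edges of $R^+$ in $G$. If $u\in R$, the witnesses for $u$ also serve for $u'$. Thus $R^+$ is a stopping set of $G$, a contradiction.

By induction, $G-u'$ has a complete scheme. Put $u'$ last, make it idle, and add it to every family containing $u$. This gives a complete scheme of $G$.

*Case 2: $G$ has no twins.* By Example 2.1 there is a simplicial vertex $x$, so Lemma 3.4 applies. Form a graph $G^*$ with one *copy* $(v,A)$ of $v$ for each component $A$ of $G[N(v)]$. For each edge $uv$ of $G$, join the copy of $u$ whose component contains $v$ to the copy of $v$ whose component contains $u$.

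The edges of $G^*$ correspond bijectively to those of $G$. The three edges of a triangle of $G$ form a triangle of $G^*$, because any two of its vertices lie in the same component of the neighbourhood of the third. It follows that the neighbourhood of $(v,A)$ is isomorphic to $A$. By Lemma 3.4, $G^*$ is claw-free, and a vertex with more than one copy has only simplicial copies.

Let $H$ be the component of $G^*$ containing the unique copy $x^*$ of $x$. Let $B\neq\emptyset$ be the corresponding set of edges of $G$, and put $G'=(V,E\setminus B)$. Each triangle of $G$ has all or none of its edges in $B$. So an edge of $G'$ lies in the same triangles in $G'$ as in $G$, and each $N_{G'}(v)$ induces the same graph in both. Consequently $G'$ is dart-free, and a stopping set of $G'$ would be one of $G$. By induction, $G'$ has a complete scheme.

Lemma 3.5 with $K=\{x^*\}$ gives a complete scheme of $H$ in which every non-idle vertex is $x^*$ or is non-simplicial. Each such vertex is the only copy of a vertex of $G$. Let $W$ be the set of these vertices of $G$. All edges meeting $W$ belong to $B$, so the vertices of $W$ are isolated in $G'$.

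List $W$ first, with the order and families from $H$, replacing copies by their originals. Then list $V\setminus W$, with the order and families from $G'$. The family of $w\in W$ contains only $w$, later vertices of $W$, and vertices outside $W$. The other families avoid $W$. We obtain a scheme of $G$ that covers both $B$ and $E\setminus B$. ∎

**Theorem 3.1.** *A graph that is gem-free or dart-free is moral if and only if it has no stopping set.*

*Proof.* Combine Lemmas 3.2, 3.3 and 3.6. ∎

## 4 Complexity

Morality is in NP, since a DAG is a certificate. We begin with the tractable cases.

**Algorithm 1.** Checking morality for gem-free or dart-free graphs

> **Input:** a graph $G=(V,E)$ that is gem-free or dart-free
> $R\leftarrow V$
> **while** some $v\in R$ is not held by $R$ **do** $R\leftarrow R\setminus\{v\}$
> **if** $R=\emptyset$ **return** T **else return** F

**Theorem 4.1.** *The morality of a gem-free or dart-free graph can be decided in time $O(n+m\Delta)$. If the graph is moral, a DAG having it as its moral graph can be found in polynomial time.*

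*Proof.* A vertex held by a set is held by every superset. So Algorithm 1 never deletes a vertex of a stopping set. Conversely, a non-empty final $R$ is a stopping set. Correctness follows from Theorem 3.1.

For the running time, keep the inner edges of $R$ marked. Keep the number of witness pairs of each vertex, and a queue of the vertices of $R$ for which this number is zero. Marking or unmarking $uv$ changes only the counts at $u$ and $v$. They can be updated in time $O(\Delta)$ by comparing the two adjacency lists.

Initially we mark the edges one by one. Deleting $z$ unmarks the marked edges with both ends in $N[z]$, and these can be found in time $O(1+|N(z)|\Delta)$. Each edge is unmarked at most once, so the total time is $O(n+m\Delta)$.

Finally, the proofs of Lemmas 3.3, 3.5 and 3.6 construct a complete scheme in polynomially many steps, each taking polynomial time. ∎

We turn to maximum degree 4. Our reduction uses the two graphs in Figure 1.

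- A **house** is a chordless cycle $b,c,d,e$ together with a vertex $a$ adjacent to $b$ and $e$. We call $a$ the *roof* and $cd$ the *base*.
- A **switch** consists of a path $p,c,d,t$, a *hub* $h$ adjacent to these four vertices, a disjoint primed copy of this five-vertex graph, and the edge $tt'$.

Whenever a switch occurs in a larger graph, it is an induced subgraph, only $c,d,c',d'$ have further neighbours, and none of its edges lies in a further triangle.

```
   a
  / \      p --- c --- d --- t ----- t' --- d' --- c' --- p'
 b---e      \     \   /     /         \      \    /      /
 |   |       `----- h -----'           `------ h' ------'
 c---d
```
*Figure 1. A house (left) and a switch (right).*

Two ideas here come from Verma and Pearl (1993) and are also used by Li et al. (2019). A house passes an elimination in one direction only, and a truth value can be encoded by two symmetric halves joined by an edge. Their variable gadget has vertices of degree 5, whereas the switch needs only degree 4.

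**Lemma 4.1.** *Let $G$ contain a switch.*

1. *No complete scheme of $G$ has both $h$ covering $cd$ and $h'$ covering $c'd'$.*
2. *If $p',h',t',t,p,h$ are listed in this order before $c,d,c',d'$, they can be given families that cover every edge of the switch except $c'd'$.*

*Proof.* Suppose that $h$ covers $cd$. Then $h$ precedes $d$. Also $t\notin F(h)$, as $t$ and $c$ are non-adjacent. The edge $ht$ must be covered by one of $h,d,t$, and hence by $t$. As $h$ and $t'$ are non-adjacent, $t$ does not cover $tt'$. If also $h'$ covers $c'd'$, then $t'$ does not cover $tt'$ either, and this edge is uncovered.

For part 2, take the families
$$\{p',h',c'\},\quad \{h',d',t'\},\quad \{t',t\},\quad \{t,h,d\},\quad \{p,h,c\},\quad \{h,c,d\}. \qquad ∎$$

**Example 4.1.** Start with a switch. Add vertices $b,e$ and the path $c,b,e,d$. Add vertices $a',b',e'$ to form a house with base $c'd'$, and add the edge $ba'$. The resulting graph $G$ has 15 vertices and maximum degree 4. It is moral, because the families of Lemma 4.1 can be continued by
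$$\{c,b\},\ \{d,e\},\ \{e,b\},\ \{b,a'\},\ \{a',b',e'\},\ \{b',c'\},\ \{e',d'\},\ \{d',c'\},\ \{c'\},$$
each belonging to the vertex written first.

The only simplicial vertices are $p$ and $p'$. Both are in the configuration of Lemma 4.8 and Figure 7(b) of Li et al. (2019). For $p$, the correspondence is $(v_1,\dots,v_7)=(p,h,t,c,d,b,e)$. That lemma asserts that $G-p-hc$ is moral. However, in $G-p-hc$ the chordless cycle $b,c,d,e$ has no edge in a triangle, so it is a stopping set. The lemma is therefore false, and their Algorithm 2 rejects $G$ if it selects $p$.

We now show that no polynomial algorithm can replace it unless P = NP. Call a CNF formula *normal* if every clause has two or three literals on distinct variables, and every variable occurs in exactly three clauses and with both signs. Call it *planar* if its variable–clause incidence graph is planar. Satisfiability of planar formulas with at most three literals per clause is NP-complete (Lichtenstein, 1982). The following normalization is standard (compare Dahlhaus et al., 1994).

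**Lemma 4.2.** *In polynomial time, a formula with at most three literals per clause can be either decided or turned into an equisatisfiable normal formula of linear size. The transformation preserves planarity.*

*Proof.* Remove repeated literals and tautological clauses. Repeatedly propagate unit clauses and eliminate variables that occur at most once. These steps only delete parts of the incidence graph.

If the formula is still undecided, replace each variable having $k\ge2$ occurrences by $k$ copies $x_1,\dots,x_k$, one for each occurrence. Add the clauses $\bar x_i\vee x_{i+1}$, with indices modulo $k$, which force the copies to agree. In the planar case, number the copies in the cyclic order of the edges around the old variable. ∎

Literals and clauses will be represented by **modules**. To build one, take a plane tree with at least three leaves whose internal vertices have degree 3. Replace each internal vertex by a triangle whose vertices inherit one tree edge each. Label each leaf as an *input*, an *output* or a *control*, with at most one control. Make each output and control the roof of a new house.

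The vertex $c$ of an output house is called a *terminal*. The labels may be placed in any cyclic order. Every vertex of a module other than an input has two non-adjacent neighbours in the module.

**Lemma 4.3.** *Let $M$ be a module.*

1. *For each input $u$, there is a complete scheme of $M$ in which all terminals and all inputs other than $u$ are idle.*
2. *If $M$ has a control, there is a scheme that covers every edge except the base of the control house, in which all terminals and inputs are idle.*

*Proof.* Let $u$ be the given input in part 1, and the control in part 2. Order the vertices of the expanded tree by distance from $u$. Make each tree edge the family of its end nearer to $u$, and each triangle the family of its vertex nearest to $u$. The nearest vertex of a triangle is the far end of its tree edge, so no vertex receives two families. No leaf other than $u$ has received a family.

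For each house with roof $a\ne u$, append $b,e,d,c$ to the ordering and set
$$F(a)=\{a,b,e\},\quad F(b)=\{b,c\},\quad F(e)=\{e,d\},\quad F(d)=\{d,c\}.$$
In part 2, also put the vertices $c,d,b,e$ of the control house at the front, in this order, with
$$F(c)=\{c,b\},\quad F(d)=\{d,e\},\quad F(b)=\{b,e,u\}.$$
All remaining vertices are idle. ∎

**Theorem 4.2.** *Deciding morality is NP-complete for planar graphs of maximum degree 4. This holds even if every neighbourhood is $P_4$ or an induced subgraph of $P_3+K_1$.*

*Proof.* Given a normal planar formula $\varphi$, build a graph $G_\varphi$ as follows.

1. For each literal $\ell$, take a module $M_\ell$ with a control, one input $r_\ell$, and one output for each clause containing $\ell$.
2. For each clause $C$, take a module $M_C$ with one input and one output for each literal of $C$.
3. For each variable $x$, take a switch. Identify $cd$ with the base of the control house of $M_x$, and $c'd'$ with that of $M_{\bar x}$.
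4. For each $\ell\in C$, identify the terminal of $M_\ell$ belonging to $C$ with the input of $M_C$ belonging to $\ell$. Call this vertex $u_{\ell,C}$.
5. For each $\ell\in C$, let $w_{\ell,C}$ be the terminal of $M_C$ belonging to $\ell$. Add the *return edge* $w_{\ell,C}r_\ell$.

The size of $G_\varphi$ is linear in that of $\varphi$. The return edges allow the module of a false literal to be covered after its own clauses. They replace the global auxiliary gadget of the earlier reductions, and this makes a planar drawing possible.

*Neighbourhoods.* Each of $u_{\ell,C}$, $w_{\ell,C}$ and $r_\ell$ has at most three neighbours, and these are pairwise non-adjacent. The modules and switches are induced subgraphs, and every triangle lies in one of them.

The neighbourhood of a hub is $P_4$. In a control house, the neighbourhood of $c$ is the path $p,h,d$ plus the isolated vertex $b$. That of $d$ is the path $c,h,t$ plus the isolated vertex $e$. The primed side is symmetric. Every other vertex has degree at most 3 and lies in at most one triangle, so its neighbourhood is an induced subgraph of $P_3+K_1$. In particular, $\Delta=4$.

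*Planarity.* Draw the incidence graph of $\varphi$ in the plane. A variable node has degree 3, so its two edges of equal sign are consecutive. We can therefore replace it by a path $x,s_x,\bar x$, with each literal joined to its clauses, without creating crossings.

A literal node $\ell$ now has degree at most 3. If it has two clause edges, they are consecutive, and we place $r_\ell$ in the corner between them. If it has one, we place $r_\ell$ beside that edge. Join $r_\ell$ to $\ell$, and to the clauses of $\ell$ by curves running alongside the clause edges. The drawing remains plane.

Replace each literal and clause node by its module, arranging the leaves in the cyclic order of the edges at that node. The inputs, terminals and control base lie on the outer face of the module in this order, so all connections can follow the drawn edges. Finally, draw each switch along the path $x,s_x,\bar x$. This is possible because each half has its base and its end of $tt'$ on its outer face, and the halves can be reflected independently.

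*If $G_\varphi$ is moral, then $\varphi$ is satisfiable.* Fix a complete scheme. Call $\ell$ *chosen* if the control base of $M_\ell$ is covered by the adjacent hub. By Lemma 4.1, no variable has both literals chosen. It suffices to show that every clause $C$ contains a chosen literal.

Every edge of a module $M$, other than a control base, is an inner edge of $V(M)$. So $V(M)$ holds all its vertices, except possibly the inputs and the ends of the control base. By Lemma 3.2, the first vertex of $M$ is one of these exceptions.

The first vertex of $M_C$ is thus an input $u_{\ell,C}$. This vertex is a terminal of $M_\ell$, so it is not first in $M_\ell$. Hence the first vertex $v$ of $M_\ell$ precedes all of $M_C$.

Suppose that $v=r_\ell$. By Lemma 3.2, $v$ covers its edge in $M_\ell$. It also covers $r_\ell w_{\ell,C}$, since this edge is in no triangle and $r_\ell$ is its earlier end. This is impossible, as the neighbours of $r_\ell$ are pairwise non-adjacent.

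So $v$ is an end of the control base, which we denote by $cd$. By Lemma 3.2, $v$ covers $cb$ if $v=c$, and $de$ if $v=d$. The cycle $b,c,d,e$ is chordless, so $v$ does not cover $cd$. The other end of $cd$ comes after $v$ and cannot cover it either. Therefore the hub covers $cd$, and $\ell$ is chosen.

*If $\varphi$ is satisfiable, then $G_\varphi$ is moral.* Fix a satisfying assignment. List vertices with their families in the following five stages. From each scheme of Lemma 4.3, take only the non-idle vertices, in their given order.

1. For each switch, use Lemma 4.1(2) or its mirror image, so that the only uncovered edge is the control base of the false literal.
2. For each true literal $\ell$, use Lemma 4.3(2) on $M_\ell$.
3. For each clause $C$, select a true $\ell\in C$ and use Lemma 4.3(1) on $M_C$ with input $u_{\ell,C}$.
4. List every $w_{\ell,C}$, with family $\{w_{\ell,C},r_\ell\}$.
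5. For each false literal $\ell$, use Lemma 4.3(1) on $M_\ell$ with input $r_\ell$.

Put all unlisted vertices last and make them idle. Every edge lies in one of the families.

It remains to check that no vertex is listed twice, and that no vertex occurs in the family of a later vertex. This holds within each switch and module, so only the vertices at which the pieces meet need attention.

- An end of a control base is not listed in stage 1. It can be listed only with its module, which comes after its switch.
- The vertex $u_{\ell,C}$ is idle in the scheme of $M_\ell$. It can be listed only in stage 3 and only when $\ell$ is true, so after $M_\ell$.
- The vertex $w_{\ell,C}$ is idle in the scheme of $M_C$. It is listed in stage 4 and occurs in no later family.
- The vertex $r_\ell$ can be listed only in stage 5, after all return edges.

We have a complete scheme, so $G_\varphi$ is moral. The theorem follows from Lemma 4.2 and Lichtenstein's theorem. ∎

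The graphs $G_\varphi$ contain no $K_4$. Hence the problem is equally hard when we ask for a DAG with at most two parents per vertex. The linear size of the reduction also gives running time bounds.

**Corollary 4.1.** *Under the Exponential Time Hypothesis, morality cannot be decided in time $2^{o(n)}$ for graphs of maximum degree 4, or in time $2^{o(\sqrt n)}$ for planar graphs of maximum degree 4.*

*Proof.* Under the hypothesis, 3-SAT with $s$ clauses has no $2^{o(s)}$-time algorithm (Impagliazzo et al., 2001). Planarity of $\varphi$ was used only to draw $G_\varphi$. So any such formula yields an equivalent graph with $\Delta=4$ and $O(s)$ vertices. Lichtenstein's reduction produces a planar formula of size $O(s^2)$, and applying it first yields a planar graph with $O(s^2)$ vertices. ∎

The first bound is tight up to the constant in the exponent, since there are at most $16^n$ ways to choose the parent sets.

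We can now state the dichotomy. For a family $\mathcal F$ of graphs, let $\mathcal G(\mathcal F)$ be the class of graphs in which no neighbourhood, that is, no Markov blanket, contains a member of $\mathcal F$ as an induced subgraph. The family may be infinite, and inputs are assumed to belong to the class.

**Theorem 4.3.** *If some member of $\mathcal F$ is an induced subgraph of $P_4$ or of $P_3+K_1$, then morality on $\mathcal G(\mathcal F)$ can be decided in time $O(n+m\Delta)$. Otherwise it is NP-complete, even on the planar members of $\mathcal G(\mathcal F)$ with maximum degree 4.*

*Proof.* In the first case, every graph in $\mathcal G(\mathcal F)$ is gem-free or dart-free, and Theorem 4.1 applies. In the second case, $\mathcal G(\mathcal F)$ contains all the graphs of Theorem 4.2. ∎

**Corollary 4.2.** *For graphs of maximum degree at most $k$, morality is decidable in linear time if $k\le3$. It is NP-complete, even for planar graphs, if $k\ge4$.*

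*Proof.* Let $\mathcal F$ consist of all graphs on $k+1$ vertices. ∎

## 5 Conclusion

Checking Markov blanket consistency becomes NP-complete when blankets may have four members, even for planar graphs. Hardness requires both $P_4$ and $P_3+K_1$ to occur inside blankets. If either shape is absent, then blankets of any size can be checked greedily. In that case inconsistency is certified by a stopping set, and a consistent DAG can be constructed whenever one exists.

By Lemma 3.2, a stopping set certifies inconsistency in every graph. It would be useful to know how well Algorithm 1 locates errors in blankets learned from data. It also remains open to classify the complexity of morality when induced subgraphs are forbidden in the whole graph rather than inside the blankets.
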